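# How Early Can Value Iteration Stop? Competitive Ratios of Convergence Tests for Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Hansen and Abdoulahi showed that the Bellman residual is enough to detect convergence in stochastic shortest path (SSP) problems with positive costs. We ask how many iterations a better test could save, taking as a benchmark the test that evaluates the greedy policy exactly after every iteration. We consider synchronous value iteration, with a fixed tolerance required at all states, and assume that the first update raises all states by positive amounts within a factor $\rho$ of each other. For example, $\rho=1$ for unit costs and initial values of zero. For costs in a fixed positive range, we show that the Hansen–Abdoulahi test takes asymptotically at most twice as many iterations as the benchmark on every problem, and that this factor is attained. We then give a new test, which uses only the sequence of residuals, with the factor $2-1/(1+\rho)$. For unit costs and zero initial values this is $3/2$. The new factor is optimal among tests that maintain any number of auxiliary vectors by synchronous local updates, and among tests that scan the whole model in each iteration with sublinear extra memory.

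## Introduction

Value iteration for a stochastic shortest path (SSP) problem usually reaches the optimal cost-to-go function only in the limit. Its running time therefore has two parts: the iterations needed to reach an accurate solution, and the further iterations needed before a convergence test recognizes it. Exact evaluation of each greedy policy would remove the second part, but at the price of solving a linear system in every iteration.

There are two families of cheaper tests. The first starts from a bound of Bertsekas (2005), which multiplies the Bellman residual by the expected number of steps to the goal. Hansen and Abdoulahi (2015) observed that when costs are positive, the current values already bound the number of steps, so the test needs nothing beyond the residual. Related bounds cover initialization from above (Hansen 2011) and general costs (Hansen and Abdoulahi 2016; Hansen 2017).

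The second family updates an additional vector. This may be an upper bound (McMahan, Likhachev, and Gordon 2005; Baier et al. 2017; Haddad and Monmege 2018), a guessed upper bound that is then verified (Hartmanns and Kaminski 2020), or, in sound value iteration, the probability that the goal has not yet been reached (Quatmann and Katoen 2018).

In this paper we measure a test by its *competitive ratio*, in the spirit of Sleator and Tarjan (1985). Let $k^*$ be the iteration at which exact policy evaluation would stop on a given problem. A test has ratio $R$ if it always stops by iteration $Rk^*+o(k^*)$. We consider synchronous value iteration with positive costs and a fixed tolerance that must be met at every state. We assume that the first update raises all states by positive amounts within a factor $\rho$ of each other. This holds, for instance, if the initial values are zero and action costs differ by a factor of at most $\rho$. We prove three results.

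1. For costs in a fixed positive range, the Hansen–Abdoulahi test has ratio exactly 2. No better estimate of the number of steps can lower this ratio. Sound value iteration also needs $2k^*-1$ iterations on some problems.
2. A new test has ratio $R_\rho=2-1/(1+\rho)$. It stores the past residuals and uses a constant number of arithmetic operations per iteration.
3. No local or streaming test has a ratio below $R_\rho$, even with randomization. A local test may update any number of auxiliary vectors synchronously. A streaming test may read all transition probabilities in every iteration, but has sublinear extra memory.

Hansen and Abdoulahi identify non-uniform costs as the main weakness of their bounds. The competitive ratio gives a different picture. Their test leaves the most room for improvement when costs are uniform, and it approaches the best possible ratio as $\rho$ grows.

We first review the background and analyze the existing test. We then derive the new test and the matching lower bound. Finally, we show that no local test has a comparable guarantee for arbitrary consistent heuristics, or when accuracy is required only at a start state.

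## SSP problems and convergence tests

Let $S$ be a finite set of non-goal states. Each has a finite ordered list of actions, with costs in $[\underline g,\overline g]$, where $\underline g>0$. The goal is absorbing and has value zero. A policy $\mu$ has cost vector $g_\mu$, substochastic transition matrix $P_\mu$ on $S$, and cost-to-go function $J_\mu$. It is *proper* if it reaches the goal with probability 1 from every state. We assume that a proper policy exists, and write $J^*$ for the optimal cost-to-go function. Vector inequalities are componentwise, and a scalar in such an inequality denotes a constant vector.

### Value iteration

Let $T_\mu J=g_\mu+P_\mu J$ and $TJ=\min_\mu T_\mu J$. Starting from $J_0\ge0$, value iteration computes

$$J_k=TJ_{k-1}=T_{\mu^k}J_{k-1},$$

where $\mu^k$ is the greedy policy. Ties go to the action listed first. Only Theorem 4 uses this convention. The vectors $J_k$ converge to $J^*$ (Bertsekas and Tsitsiklis 1991).

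Write $P_k=P_{\mu^k}$ and $r_k=J_k-J_{k-1}$. The Bellman residual is $c_k=\max_i r_k(i)$. Except in Theorem 5, we assume that

$$0<\underline c\;\le\; r_1\;\le\;\rho\,\underline c. \tag{1}$$

For $J_0=0$, this holds with $\underline c=\underline g$ and $\rho=\overline g/\underline g$. It also holds, for some $\rho$, if $J_0=\kappa h$, where $0\le\kappa<1$ and $h\ge0$ is a consistent heuristic, that is, $h\le Th$. In that case we can take $\underline c=(1-\kappa)\underline g$.

Greediness gives the standard inequalities

$$P_{k+1}r_k\le r_{k+1}\le P_kr_k. \tag{2}$$

Hence $r_k\ge0$, the vectors $J_k$ increase to $J^*$, and $c_k$ is nonincreasing.

### Error bounds

Define the error at iteration $k$ as

$$E_k=\max_{i\in S}\,\bigl(J_{\mu^k}(i)-J_k(i)\bigr).$$

Following Hansen and Abdoulahi (2015), we call $\mu^k$ *$\epsilon$-optimal* if $E_k\le\epsilon$. Both the cost of the policy and the lower bound $J_k$ are then within $\epsilon$ of $J^*$.

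For proper $\mu^k$, let $N_k=\sum_{s\ge0}P_k^s\mathbf 1$ be the vector of expected numbers of steps to the goal. The bound of Bertsekas (2005) is

$$J_{\mu^k}-J_k\le(N_k-1)\,c_k. \tag{3}$$

The Hansen–Abdoulahi test substitutes an upper bound for $N_k$ in (3). It stops when

$$c_k<\underline g\quad\text{and}\quad c_k\,\bigl(J_k(i)-\underline g+\epsilon\bigr)\le\epsilon\,\underline g\quad\text{for all } i\in S. \tag{4}$$

### Competitive ratio

A test is *sound* if it stops only at iterations with $E_k\le\epsilon$. Let

$$k^*=\min\{k\ge1:E_k\le\epsilon\}.$$

No sound test stops before $k^*$, however much it computes. A sound test is *$R$-competitive* on a class of problems if it stops by iteration $Rk^*+o(k^*)$, where the second term is uniform over the class. The parameters $\epsilon$, $\underline c$ and $\rho$ are held fixed. The number of states and the transition probabilities are unrestricted.

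## Competitive ratio of the existing test

Our upper bounds rest on the following observation. A residual can persist only if there is some probability of not yet having reached the goal. That probability incurs cost at every step, so it must be small once the values have nearly stopped rising.

**Lemma 1.** *Assume (1). Let $1\le m\le k$ and $s,t\ge0$ be integers with $j=s+k-m-t+1\ge1$. Then*

$$j\,\underline c\;P_k^sr_k\;\le\;c_m\bigl(T_{\mu^k}^sJ_k-J_t\bigr).$$

*Proof.* Let $n=s+k-1$. Let $\sigma_1,\dots,\sigma_n$ consist of $s$ copies of $\mu^k$ followed by $\mu^{k-1},\dots,\mu^1$. For $0\le u\le n$, put

$$C_u=T_{\sigma_1}\cdots T_{\sigma_u}J_0,\qquad p_u=P_{\sigma_1}\cdots P_{\sigma_u}\mathbf 1.$$

Then $C_u\ge J_u$, and $p_u$ is nonincreasing in $u$. Since $T_\mu J_0-J_0\ge r_1\ge\underline c$ for every $\mu$,

$$C_{u+1}-C_u=P_{\sigma_1}\cdots P_{\sigma_u}(T_{\sigma_{u+1}}J_0-J_0)\ge\underline c\,p_u .$$

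Also $C_n=T_{\mu^k}^sJ_{k-1}=T_{\mu^k}^sJ_k-P_k^sr_k$. We have $t\le n$, and summing from $u=t$ gives

$$\underline c\sum_{u=t}^{n-1}p_u+P_k^sr_k\;\le\;T_{\mu^k}^sJ_k-J_t. \tag{5}$$

Let $v=s+k-m=t+j-1$. By (2), $r_k\le P_{k-1}\cdots P_m\,r_m$. Therefore $P_k^sr_k\le c_mp_v\le c_mp_u$ for all $u\le v$.

Now multiply (5) by $c_m$. If $m\ge2$, then $v\le n-1$, and the $j$ terms $u=t,\dots,v$ each contribute at least $\underline c\,P_k^sr_k$. If $m=1$, the sum has $j-1$ such terms, and $c_1P_k^sr_k$ supplies one more because $c_1\ge\underline c$. □

For $n\ge k^*$ we have $J^*-J_n\le\epsilon$. Apply Lemma 1 with $s=0$ and $t=n$, first with $m=1$ and then with $m=n+j$. For all $j\ge1$, this gives

$$c_{n+j}\le\frac{\rho\epsilon}{j},\qquad c_{2n+2j-1}\le\frac{\rho\epsilon^2}{\underline c\,j^2}. \tag{6}$$

We also need a simple example. The *two-corridor chain* with parameters $(L,\ell,\delta)$ has one unit-cost action per state. It moves along $x_L\to\dots\to x_1$. From $x_1$ it enters $z_\ell$ with probability $\delta$, and otherwise reaches the goal. It then moves along $z_\ell\to\dots\to z_1\to\text{goal}$. With $J_0=0$, and writing $x^+=\max(x,0)$,

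$$J_t(z_d)=\min(t,d),\qquad J_t(x_d)=\min(t,d)+\delta\min\bigl((t-d)^+,\ell\bigr). \tag{7}$$

**Theorem 1.** *Assume (1), and let $B=\max_iJ^*(i)$.*

1. *Test (4) stops by iteration*
$$2k^*+2\left\lceil\sqrt{\rho\epsilon(B+\epsilon)/(\underline c\,\underline g)}\,\right\rceil .$$
*This is $2k^*+O(\sqrt{k^*})$ for fixed $\epsilon,\underline c,\rho,\underline g,\overline g$.*
2. *For unit costs, $J_0=0$ and $\epsilon\le1/2$, it stops by iteration $2k^*$.*
3. *For every integer $L\ge1+\epsilon$, there is a unit-cost problem with $J_0=0$ and $k^*=L$ on which the right side of (3) exceeds $\epsilon$ at some state in every iteration before $2L$.*

*Proof.* 1. Let $j$ be the rounded square root. By (6), the residual at iteration $2k^*+2j-1$ is at most $\epsilon\underline g/(B+\epsilon)$, which implies (4).

To bound $B$, let $\mu^*$ be an optimal policy, with expected numbers of steps $N^*$. Then

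$$\underline c\,N^*\le\sum_{s\ge0}P_{\mu^*}^s(T_{\mu^*}J_0-J_0)=J^*-J_0\le\rho\,\underline c\,k^*+\epsilon .$$

Since $J^*\le\overline gN^*$, we get $B=O(k^*)$.

2. Here $\rho=1$, so $c_{2k^*}\le\epsilon/k^*<1$ by (6). Also $B\le k^*+\epsilon$, so $J_{2k^*}(i)-1+\epsilon\le k^*$. Thus (4) holds.

3. Take the two-corridor chain with $\ell=L-1$ and $\delta=\epsilon/(L-1)$. By (7), $k^*=L$, and $c_k\ge\delta$ for all $k<2L$. The expected number of steps from $x_L$ is $L+\epsilon$. So the right side of (3) at $x_L$ is at least $(L-1+\epsilon)\delta>\epsilon$. □

After scaling of the costs, the example in part 3 satisfies (1) for any $\underline c$ and $\rho$. It shows that every test based on (3) has ratio at least 2, even if it computes $N_k$ exactly.

The example also applies to two methods from the second family. Sound value iteration, and interval iteration from constant initial bounds, enclose $J^*(i)$ in an interval. On a Markov chain with synchronous updates, its width is at least $\max J^*-\min J^*$ times the probability of not reaching the goal from $i$ in $k$ steps (Quatmann and Katoen 2018, Theorem 3 and Remark 1). At $x_L$, this width is at least $(L+\epsilon-1)\delta>\epsilon$ for all $k\le2L-2$.

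## Improved convergence test and bounds

The bound (3) charges the current residual once for every remaining step of the policy. We show that if the residual was already small at an earlier iteration $m$, only about $2m-k$ steps need to be charged.

We first restate the step bound of Hansen and Abdoulahi, with costs measured relative to $J_0$.

**Lemma 2.** *Assume (1). If $c_k<\underline c$, then $\mu^k$ is proper and*

$$N_k\le\frac{c_1+\dots+c_{k-1}}{\underline c-c_k}.$$

*Moreover, $T_{\mu^k}^sJ_k$ increases with $s$ to $J_{\mu^k}=J_k+\sum_{s\ge1}P_k^sr_k$.*

*Proof.* Let $V=J_{k-1}-J_0$, so that $0\le V\le c_1+\dots+c_{k-1}$. Then

$$V-P_kV=(T_{\mu^k}J_0-J_0)-r_k\ge\underline c-c_k.$$

Multiplying by $P_k^s$ and summing gives $(\underline c-c_k)\sum_{s<n}P_k^s\mathbf 1\le V$ for every $n$. This proves properness and the bound on $N_k$. The last claim follows from the identity

$$T_{\mu^k}^sJ_k-J_k=\sum_{u=1}^{s}P_k^ur_k, \tag{8}$$

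which holds at every iteration because $J_k=T_{\mu^k}J_{k-1}$. □

**Theorem 2.** *Assume (1). Let $1\le m\le k$ with $c_m<\underline c$, and put $\overline N=(c_1+\dots+c_k)/(\underline c-c_m)$. Then $\mu^k$ is proper and*

$$E_k\;\le\;(2m-k)^+\,c_k\;+\;c_m\overline N\sqrt{8c_k/\underline c}. \tag{9}$$

*Proof.* By Lemma 2, both $\mu^m$ and $\mu^k$ are proper, with $N_m,N_k\le\overline N$ and $E_m,E_k\le c_m\overline N$. If $c_k=0$ then $E_k=0$, so assume $c_k>0$. Since $J_k\le J^*\le J_{\mu^m}$,

$$J_{\mu^k}-J_m\le E_k+E_m\le2c_m\overline N .$$

For an integer $q\ge1$, let $s=(2m-k)^++q$. Apply Lemma 1 with $t=m$, so that $j=s+k-2m+1\ge q$. It gives

$$P_k^sr_k\le\frac{2c_m^2\overline N}{q\,\underline c}.$$

Split the series $J_{\mu^k}-J_k=\sum_{u\ge1}P_k^ur_k$ at $u=s$. Each of the first $s-1$ terms is at most $c_k$. The remaining terms sum to

$$\sum_{u\ge0}P_k^u\,(P_k^sr_k)\le\frac Aq,\qquad\text{where } A=\frac{2c_m^2\overline N^2}{\underline c}.$$

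Hence $E_k\le(2m-k)^+c_k+(q-1)c_k+A/q$. For $q=\lceil\sqrt{A/c_k}\,\rceil$, each of the last two terms is at most $\sqrt{Ac_k}$, and (9) follows. □

The quantity $c_m\overline N$ is essentially the old error bound at iteration $m$. In (9) it is multiplied by a factor that is very small near convergence.

There is no need to search over $m$. Algorithm 1 takes the largest $m\le k$ for which the first term of (9) is at most $(1-\eta)\epsilon$, and checks whether the second term is at most $\eta\epsilon$. It does not use $\rho$, and $\underline c$ can be read off from the first iteration.

**Algorithm 1: Convergence test, run after iteration $k$**

> **if** $c_k=0$ **then** stop
> **if** $c_k<\underline c$ **then**
> &emsp; $\eta\leftarrow(c_k/\underline c)^{1/4}$
> &emsp; $m\leftarrow\min\{k,\ \lfloor(k+(1-\eta)\epsilon/c_k)/2\rfloor\}$
> &emsp; **if** $c_m<\underline c$ **then**
> &emsp;&emsp; $\overline N\leftarrow(c_1+\dots+c_k)/(\underline c-c_m)$ &emsp; // keep a running sum
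> &emsp;&emsp; **if** $\sqrt8\,\eta\,c_m\overline N\le\epsilon$ **then** stop

**Theorem 3.** *Assume (1). Algorithm 1 is sound, and it stops by iteration*

$$\Bigl(2-\frac1{1+\rho}\Bigr)k^*+O\bigl((k^*)^{3/4}\bigr),$$

*where the implied constant depends only on $\rho$ and $\epsilon/\underline c$.*

*Proof.* If $c_k=0$, soundness follows from Lemma 2. Otherwise, $c_k<\underline c$ implies $k\ge2$, so $m\ge1$. Since $\sqrt{8c_k/\underline c}=\sqrt8\,\eta^2$, the two terms of (9) are at most $(1-\eta)\epsilon$ and $\eta\epsilon$ when the test stops.

For the stopping time, let $n\ge k^*$ and define

$$\theta=\frac{\rho}{1+\rho},\qquad \eta_0=\Bigl(\frac{(1+\rho)\epsilon}{\underline c\,n}\Bigr)^{1/4},\qquad j=\lceil12\rho^2\eta_0n\rceil,\qquad k=\lceil(1+\theta+\eta_0)n\rceil+2j .$$

Then $k=(1+\theta)n+O(n^{3/4})$. There is an $n_0$, depending only on $\rho$ and $\epsilon/\underline c$, such that every $n\ge n_0$ satisfies

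$$\eta_0<1,\qquad k\le2n,\qquad \rho\epsilon/j\le\underline c/2.$$

Take $n=\max(k^*,n_0)$. We show that the test succeeds at iteration $k$, and may assume $c_k>0$.

By (6), $c_k\le\rho\epsilon/(\theta n)=(1+\rho)\epsilon/n$. Thus $c_k<\underline c$, $\eta\le\eta_0$, and $\epsilon/c_k\ge(1-\theta)n$. It follows that

$$k+(1-\eta)\epsilon/c_k\;\ge\;(1+\theta+\eta_0)n+2j+(1-\eta_0)(1-\theta)n\;\ge\;2(n+j).$$

So $m\ge n+j$, and (6) gives $c_m\le\rho\epsilon/j\le\underline c/2$. Every residual is at most $\rho\underline c$, so $\overline N\le2\rho k\le4\rho n$. Finally,

$$\sqrt8\,\eta\,c_m\overline N\le4\sqrt8\,\rho^2\eta_0n\,\epsilon/j\le\epsilon .$$

Since $1+\theta=2-1/(1+\rho)$, the theorem follows. □

As an illustration, take the chain in part 3 of Theorem 1, with $L=1001$ and $\epsilon=10^{-6}$. The residual is 1 through iteration 1001, and $10^{-9}$ from then through iteration 2001. Exact policy evaluation stops at iteration 1001, and test (4) stops at iteration 2002. Algorithm 1 stops at iteration 1010, with $m=1002$. The two tests can be run together, so adding the new one never delays termination.

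## Lower bound

Algorithm 1 sees one number per iteration. We now show that two classes of much better informed tests cannot improve its ratio. Tests in both classes have unlimited computing power, and free access to the complete tables of all values and greedy actions computed so far.

A **local test** keeps a label of any size at each state. The initial label of $i$ is $J_0(i)$, and the goal has a fixed special label. In each iteration, the test chooses one relabeling rule and applies it to all non-goal states simultaneously. The rule receives the old label of the state and, for each action in order, its cost and the probability distribution of the successor's old label. The choice of rule and the decision to stop may depend arbitrarily on all tables of labels, values and actions so far. This covers synchronous updates of upper bounds, steps-to-go functions and survival probabilities, started from constants or from the current values. It does not cover graph preprocessing.

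A **streaming test** reads the costs and transition probabilities of all states once per iteration, in the order in which the states are numbered. It may carry $o(|S|)$ bits of its own from one state to the next.

Test (4) and Algorithm 1 belong to both classes.

**Theorem 4.** *Fix $\epsilon>0$, $\underline c>0$ and $\rho\ge1$, and let $R_\rho=2-1/(1+\rho)$. Consider problems with costs in $[\underline c,\rho\underline c]$ and $J_0=0$, with ties broken by action order. Take a local or streaming test, possibly randomized, that on every such problem stops with $E_k>\epsilon$ with probability at most $1/3$. For every sufficiently large integer $L$, with $K=\lfloor R_\rho L\rfloor-2$, there is such a problem on which*

1. *$E_t\le\epsilon$ for all $L<t\le K$, and*
2. *with probability at least $1/2$, the test has not stopped by iteration $K$.*

*In particular, no sound local or streaming test is $R$-competitive on these problems for $R<R_\rho$.*

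By scaling the costs and $\epsilon$, we assume $\underline c=1$. We first build a problem whose greedy policies are bad, but only because of costs incurred late. We then add a clock that ends the process before those costs arise. A test will be unable to tell whether the clock is running.

### The base problem

**Lemma 3.** *For all large $L$ there is a problem $M$, with costs in $[1,\rho]$ and $J_0=0$, such that*

- *(a) $\max_i\,(J_{\mu^t}(i)-J^*(i))>\epsilon$ for $1\le t\le K$;*
- *(b) $T_{\mu^t}^{K+2-t}J_t-J_t\le\epsilon$ for $L<t\le K$.*

*Proof.* The definition of $K$ gives

$$K+3\le2L,\qquad K-L+\rho\le\rho\,(2L-K-1). \tag{10}$$

The problem $M$ is a disjoint union of components. Property (a) needs only one component for each $t$, while (b) must hold in all of them.

*The component for $t\le L$.* Take a unit-cost corridor $w_L\to\dots\to w_1\to\text{goal}$. Give $w_L$ an additional unit-cost self-loop, listed first. Then $J_t(w_d)=\min(t,d)$. For $t\le L$ the greedy policy takes the self-loop and has infinite cost. For $t>L$ it is optimal and the values are exact, so (b) holds here.

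*The component for $t=k$, where $L<k\le K$.* Let

$$\delta=\frac{\epsilon}{\rho\,(2L-k-1)},$$

which is at most 1 for large $L$. There are three ingredients.

- A corridor $z_L\to\dots\to z_1\to\text{goal}$. The step from $z_1$ costs $\rho$, and the other steps cost 1.
- States $y_{d,\ell}$ for $1\le d,\ell\le L$ with $d+\ell\le k$. Each has a unit-cost action *advance*, which leads to $y_{d-1,\ell}$ if $d\ge2$. If $d=1$, it leads to $z_\ell$ with probability $\delta$ and otherwise to the goal.
- An action *postpone*, listed first, at each $y_{d,\ell}$ with $d+\ell=k$ and $\ell<L$. It costs $1+\delta(\rho-1)$ and leads to $y_{d-1,\ell+1}$. Note that $d\ge2$ at these states.

We have $J_t(z_\ell)=t$ for $t<\ell$, and $J_t(z_\ell)=\ell-1+\rho$ for $t\ge\ell$. We claim that

$$J_t(y_{d,\ell})=\min(t,d)+\delta\,J_{(t-d)^+}(z_\ell). \tag{11}$$

This holds for $t=0$. Suppose it holds for $t-1$. In iteration $t$, the action *advance* then has the value (11). With $v=(t-d)^+$, the value of *postpone* exceeds this by

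$$\delta\bigl(\rho-1+J_v(z_{\ell+1})-J_v(z_\ell)\bigr)=\begin{cases}\delta(\rho-1),&t<k,\\ 0,&t=k,\\ \delta\rho,&t>k.\end{cases}$$

This proves (11), and shows that always advancing is optimal.

It also shows that $\mu^k$ postpones wherever it can. From $y_{L,k-L}$ it does so $2L-k$ times. Since $J^*(y_{d,\ell})=d+\delta(\ell-1+\rho)$, each postponement loses $\delta\rho$. The total loss is $(2L-k)\delta\rho>\epsilon$, which gives (a) for $t=k$.

For (b), note from (11) that $r_t\le\delta\rho$ in this component whenever $t>L$. There are three cases.

- If $t\ge k$, then by (8) the left side of (b) is at most $(K+2-k)\delta\rho$.
- If $t<k$ and $\rho=1$, then by (8) it is at most $(K+2-t)\delta\le(K-L+\rho)\delta$.
- If $t<k$ and $\rho>1$, then $\mu^t$ never postpones and is optimal. The left side of (b) is at most $J^*-J_t$, which is at most $(K-L+\rho)\delta$ by (11).

By (10) and $k\le K$, each of these bounds is at most $\epsilon$. □

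### Adding a clock

Let $H=K+1$. For bits $\alpha$ and $\beta$, define a problem $M(\alpha,\beta)$ with states $(i,u,p)$. Here $i$ is a non-goal state of $M$, $u\in\{1,\dots,H\}$ is the clock, and $p\in\{0,1\}$ is the parity.

The state $(i,u,p)$ has the same action list and costs as $i$. Its first coordinate moves as in $M$, and the parity flips at every step. The clock decreases by one at every step, except that it stays at $H$ on steps taken from $(i,H,0)$ if $\alpha=1$, and on steps taken from $(i,H,1)$ if $\beta=1$. The goal is reached when $M$ reaches its goal or the clock reaches 0. The initial values are zero.

**Lemma 4.** *For $1\le t\le K$, the following hold in $M(\alpha,\beta)$.*

1. *The values and greedy actions at iteration $t$ do not depend on $\alpha$ or $\beta$.*
2. *If $\alpha=\beta=1$, then $E_t>\epsilon$.*
3. *Otherwise, $E_t\le\epsilon$ whenever $t>L$.*

*Proof.* 1. We claim that

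$$J_t(i,u,p)=J_{\min(t,u)}(i),\qquad \mu^t(i,u,p)=\mu^{\min(t,u)}(i),$$

where the right sides refer to $M$. The next clock value $u'$ is either $u-1$, or $H$ when $u=H$. Since $t\le K$, both cases give $\min(t-1,u')=\min(t,u)-1$. By induction, each action at $(i,u,p)$ therefore has the same value as it has at $i$ in iteration $\min(t,u)$.

2. If both bits are 1, a clock that starts at $H$ stays there. The greedy policy then behaves as $\mu^t$ does in $M$, and Lemma 3(a) applies.

3. From a state with $u\le t$, the greedy policy plays $\mu^u,\dots,\mu^1$. Its cost is $J_u(i)$, so its error is zero. Now let $u>t$. The clock stalls at most once, because the parity alternates and one of the bits is 0. The greedy policy plays $\mu^t$ until the clock reaches $t$. This takes $v\le H-t+1=K+2-t$ steps, where $v$ is determined by $u$ and $p$. Its cost is therefore $(T_{\mu^t}^vJ_t)(i)$. By (8) and Lemma 3(b), this is at most $J_t(i)+\epsilon$. □

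*Proof of Theorem 4.* We treat the two classes separately.

*Local tests.* Run the test on $M(0,0)$ and $M(1,1)$ with the same random bits. We show by induction on $t\le K$ that the two label tables agree after iteration $t$, and that for $u>t$ the label of $(i,u,p)$ depends only on $i$. Both claims hold for $t=0$.

In iteration $t$, the two runs choose the same rule, by the induction hypothesis and Lemma 4. Consider a state with $u>t$. In either problem, this state and its non-goal successors have clocks above $t-1$, and the clock does not reach 0 in this step. So the input to the rule depends only on $i$, and is the same in both problems. A state with $u\le t<H$ has identical transitions in the two problems, so its new labels also agree. This completes the induction.

The test therefore stops by iteration $K$ with the same probability on both problems. On $M(1,1)$ any such stop is wrong, so this probability is at most $1/3$. The problem $M(0,0)$ has the required properties.

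*Streaming tests.* We use a reduction from set disjointness, a standard technique for streaming lower bounds (Alon, Matias, and Szegedy 1999). Two players hold $\alpha,\beta\in\{0,1\}^n$ and must decide whether $\alpha_\nu=\beta_\nu=1$ for some $\nu$. Any randomized protocol with error at most $1/3$ exchanges $\Omega(n)$ bits (Kalyanasundaram and Schnitger 1992; Razborov 1992).

Fix $L$, and form the disjoint union of the problems $M(\alpha_\nu,\beta_\nu)$. It has $O(n)$ states. Number the states of parity 0 first. The first player knows their descriptions, and the second player knows those of the remaining states. By Lemma 4, both know all values and greedy actions through iteration $K$. They can simulate the test for $K$ iterations by passing its memory back and forth at most $2K$ times, which takes $o(n)$ bits.

If the inputs intersect, a stop by iteration $K$ is wrong, and so has probability at most $1/3$. Suppose it had probability above $1/2$ on all disjoint inputs. A constant number of repetitions would then solve disjointness with $o(n)$ bits, which is impossible for large $n$. So on some disjoint input the test runs past iteration $K$ with probability at least $1/2$. By Lemma 4, this problem has $E_t\le\epsilon$ for $L<t\le K$.

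In both cases $k^*\le L+1$, and $K/(L+1)\to R_\rho$, which proves the last statement. □

In $M(1,1)$ the greedy policy is more than $\epsilon$ worse than optimal. The lower bound therefore also applies to tests that promise only $J_{\mu^k}-J^*\le\epsilon$.

For $\rho=1$ there is also a base problem with no choices and no ties. Take the two-corridor chain with $\ell=L$ and $\delta=\epsilon/(K+1-L)$. By (7), $J^*(x_L)-J_t(x_L)\ge(2L-K)\delta>\epsilon$ for $t\le K$, which can replace (a) in the proof of Lemma 4. Also $c_t\le\delta$ for $t>L$, so (b) follows from (8). Thus the lower bound of $3/2$ already holds for computing expected hitting times in Markov chains.

## Extensions

Theorems 2 and 3 carry over to Gauss-Seidel updates in a fixed order. A sweep under a fixed policy is again an affine map with a substochastic matrix. The full sweep is the minimum of these maps, and is attained by the policy it selects. A finite fixed point of the sweep under $\mu$ is a fixed point of $T_\mu$, and with positive costs this forces $\mu$ to be proper and the fixed point to be $J_\mu$. Together with convergence to $J^*$, these are the only facts the proofs use. Condition (1) must then be imposed on the first sweep, so $\rho$ can be large even for unit costs. We have not proved a matching lower bound for this case.

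Heuristic search differs from our setting in two further ways. Its initial values may be left unchanged by the first update at some states, and it requires accuracy only at a start state $s_0$. For synchronous value iteration, either change rules out any bound on the stopping time of a local test in terms of the benchmark alone.

**Theorem 5.** *For every $\epsilon>0$ and $K$, the following unit-cost problems exist.*

1. *A problem with a consistent $J_0$ and $k^*=1$, on which no deterministic local test that is sound for all consistent initial values stops by iteration $K$.*
2. *A problem with $J_0=0$ and $J_{\mu^1}(s_0)-J_1(s_0)\le\epsilon$, on which no deterministic local test that guarantees $J_{\mu^k}(s_0)-J_k(s_0)\le\epsilon$ stops by iteration $K$.*

*Proof.* Choose an integer $H>\max(K,\epsilon)$, and let $\delta=\epsilon/H$. Each state has one action, and all probability not mentioned goes to the goal.

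1. The states are $0,\dots,H$, and $J_0$ is a constant $D\ge1$. State 0 stays in place with probability $1-1/D$. State $u\ge1$ moves to $u-1$ with probability $q=1-(1-\delta)/D$. Then $r_1(0)=0$ and $r_1(u)=\delta$ for $u\ge1$. So $J_0$ is consistent and $J^*-J_0\le H\delta=\epsilon$. In a variant, let $H$ move to itself instead of to $H-1$. Its error at iteration $t$ is then $\delta q^t/(1-q)$, which exceeds $\epsilon$ for all $t\le K$ when $D$ is large.

2. Take a corridor $H\to\dots\to1\to\text{goal}$, which $s_0$ enters at $H$ with probability $\delta$. Then $J^*(s_0)=1+\epsilon$ and $J_1(s_0)=1$. In a variant, let $H$ stay in place with probability $q$ and otherwise move to $H-1$. For $q$ near 1 we have $J^*(s_0)>K+\epsilon$, so the error at $s_0$ exceeds $\epsilon$ through iteration $K$.

In both cases, the induction used for Theorem 4 shows that for $t\le K$ the states $u>t$ share one label, and that the problem and its variant have the same tables. The test cannot stop by iteration $K$ on the variant, so it does not stop on the original problem. □

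## Conclusion

For synchronous value iteration under condition (1), with accuracy required at all states, we have determined how far the convergence test of Hansen and Abdoulahi (2015) can be improved. Its competitive ratio is 2 for costs in a fixed positive range. The best ratio of a local or streaming test is $2-1/(1+\rho)$, and the sequence of Bellman residuals is enough to attain it. These are guarantees on iteration counts, and we have not measured the savings on benchmark problems.

Apart from the step bound of Lemma 2, the closest antecedent of our upper bounds is sound value iteration (Quatmann and Katoen 2018), which also controls the error through the probability of not having reached the goal. It computes that probability, whereas Lemma 1 infers it from how little the values have changed. Our argument for local tests adapts the idea of indistinguishable neighborhoods in anonymous networks (Angluin 1980).

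Other work bounds the number of iterations in terms of problem parameters (Bonet 2007), gives guarantees for particular stopping criteria (Granzotto et al. 2026), or proves lower bounds on the convergence rate of accelerated methods (Goyal and Grand-Clément 2023; Lee and Ryu 2023). To our knowledge, none of it compares a test with the earliest correct stopping time on the same problem.

## References

Alon, N.; Matias, Y.; and Szegedy, M. 1999. The space complexity of approximating the frequency moments. *J. of Computer and System Sciences* 58(1):137–147.

Angluin, D. 1980. Local and global properties in networks of processors. In *Proc. of STOC-80*, 82–93.

Baier, C.; Klein, J.; Leuschner, L.; Parker, D.; and Wunderlich, S. 2017. Ensuring the reliability of your model checker: Interval iteration for Markov decision processes. In *Proc. of CAV-17*.

Bertsekas, D. 2005. *Dynamic Programming and Optimal Control, Vol. 1*. Athena Scientific, 3rd edition.

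Bertsekas, D., and Tsitsiklis, J. 1991. An analysis of stochastic shortest path problems. *Mathematics of Operations Research* 16(3):580–595.

Bonet, B. 2007. On the speed of convergence of value iteration on stochastic shortest-path problems. *Mathematics of Operations Research* 32(2):365–373.

Goyal, V., and Grand-Clément, J. 2023. A first-order approach to accelerated value iteration. *Operations Research* 71(2). arXiv:1905.09963.

Granzotto, M.; Postoyan, R.; Nešić, D.; Buşoniu, L.; and Daafouz, J. 2026. Value iteration with stopping criterion: Finite iterations, stability, and near-optimality guarantees. arXiv:2606.23229.

Haddad, S., and Monmege, B. 2018. Interval iteration algorithm for MDPs and IMDPs. *Theoretical Computer Science* 735:111–131.

Hansen, E. 2011. Suboptimality bounds for stochastic shortest path problems. In *Proc. of UAI-11*, 301–310.

Hansen, E. 2017. Error bounds for stochastic shortest path problems. *Mathematical Methods of Operations Research* 86(1):1–27.

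Hansen, E., and Abdoulahi, I. 2015. Efficient bounds in heuristic search algorithms for stochastic shortest path problems. In *Proc. of AAAI-15*.

Hansen, E., and Abdoulahi, I. 2016. General error bounds in heuristic search algorithms for stochastic shortest path problems. In *Proc. of AAAI-16*.

Hartmanns, A., and Kaminski, B. 2020. Optimistic value iteration. In *Proc. of CAV-20*. arXiv:1910.01100.

Kalyanasundaram, B., and Schnitger, G. 1992. The probabilistic communication complexity of set intersection. *SIAM J. on Discrete Mathematics* 5(4):545–557.

Lee, J., and Ryu, E. 2023. Accelerating value iteration with anchoring. In *Proc. of NeurIPS-23*. arXiv:2305.16569.

McMahan, H. B.; Likhachev, M.; and Gordon, G. 2005. Bounded real-time dynamic programming: RTDP with monotone upper bounds and performance guarantees. In *Proc. of ICML-05*, 569–576.

Quatmann, T., and Katoen, J.-P. 2018. Sound value iteration. In *Proc. of CAV-18*. arXiv:1804.05001.

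Razborov, A. 1992. On the distributional complexity of disjointness. *Theoretical Computer Science* 106(2):385–390.

Sleator, D., and Tarjan, R. 1985. Amortized efficiency of list update and paging rules. *Communications of the ACM* 28(2):202–208.
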